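# Margin-based Active Learning and Lower Bounds for Arbitrary Densities under Tsybakov Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning of linear separators in $\mathbb R^d$ under the excess-risk form of the Tsybakov noise condition with exponent $\alpha$. Margin-based algorithms reach excess risk $\epsilon$ with $\widetilde O(d\epsilon^{-2\alpha})$ labels, but this has been proved only for log-concave and closely related data distributions. For general smooth densities the known bounds contain a disagreement coefficient and can be of order $d^2\epsilon^{-2\alpha}$. We give a noise-adaptive algorithm whose label complexity has leading term $O(d\log^6 d\cdot\epsilon^{-2\alpha})$ for every data distribution with a density and almost every optimal hyperplane that passes through the data. The constant does not depend on the distribution, the Bayes classifier need not be linear, and the bound extends to smooth nonlinear classes with $d$ parameters.

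We also prove that $\Omega(d\epsilon^{-2\alpha})$ labels are necessary under each such distribution, even with membership queries. Hence all continuous positive densities have the same asymptotic minimax rate as the uniform distribution, up to a power of $\log d$.

## 1 Introduction

An active learner chooses which examples to label. For linear separators the natural choice is a shrinking band around the current hyperplane (Balcan, Broder and Zhang 2007; Balcan and Long 2013). Wang and Singh (2016) showed that this strategy attains excess risk $\widetilde O((d/T)^{1/2\alpha})$ from $T$ labels without knowing the parameters of the Tsybakov noise condition (TNC). Their data distribution is uniform or isotropic log-concave. They also asked whether lower bounds proved for adversarial data distributions persist for simple ones.

This raises a broader question: how much does the optimal rate depend on the data distribution? A band of constant width works when the distribution looks roughly the same in all directions. Without that property, existing bounds multiply $d$ by the disagreement coefficient or a refinement of it. These factors can be of order $d$ even for continuous positive densities.

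We show that, asymptotically, the data distribution hardly matters. Our algorithm divides the margin of a point by a measure of how uncertain that margin is. It then requests the label with probability inversely proportional to this normalized margin. Under any density, and for almost every optimal hyperplane through the data, its excess risk is

$$O\Big(\big(d\ln^6(ed)/T\big)^{1/2\alpha}\Big)$$

once $T$ exceeds a threshold. Only the threshold depends on the distribution, and the rate has no factor of $\log T$. The threshold is linear in $d$ for mixtures of isotropic log-concave distributions. It is polynomial for arbitrary bounded data perturbed by Gaussian noise. The same algorithm converges at a nearly exponential rate when $\alpha=0$, and it accepts a target accuracy in place of a budget.

We complement this with a lower bound of $\Omega((d/T)^{1/2\alpha})$ for each fixed density, valid for membership queries. Together the two bounds determine the asymptotic minimax rate of every continuous positive density, exactly in $T$ and up to logarithms in $d$. All our results concern labels. We make no claim about running time.

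## 2 Related work

The margin-based analysis of Balcan, Broder and Zhang (2007) was extended to log-concave and nearly log-concave distributions by Balcan and Long (2013), and to $s$-concave distributions by Balcan and Zhang (2017). Adaptive algorithms for the log-concave case are due to Zhang and Chaudhuri (2014) and Wang and Singh (2016). Zhang and Li (2021) give efficient algorithms, with larger label complexity, under similar assumptions on two-dimensional projections.

For general distributions, disagreement-based algorithms use $\widetilde O(\vartheta d\epsilon^{-2\alpha})$ labels, where $\vartheta$ is the disagreement coefficient (Hanneke 2011, 2014). For smooth problems, Friedman (2009) bounded the limiting value of $\vartheta$ by $O(d^{3/2})$. Mahalanabis (2011) improved this to $O(d)$, which is tight. Zhang and Chaudhuri (2014) replace $\vartheta$ by a smaller quantity, but that quantity can also be of order $d$ (Section 6).

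Two results remove such factors in other settings. Hanneke and Yang (2015) obtain $\widetilde O(d\epsilon^{-2\alpha})$ for all data distributions when $\alpha\ge1/2$. They assume that the Bayes classifier is in the class and that the stronger, pointwise form of TNC holds. For $\alpha<1/2$ and $d\ge3$, their lower bound shows that a worst-case distribution forces $\Omega(1/\epsilon)$ labels. Some dependence on the distribution, such as our threshold, is therefore unavoidable. Hanneke (2025) obtains the leading term $d\beta^2/\epsilon^2$ in agnostic learning, where $\beta$ is the best error in the class. That bound does not yield the rate $\epsilon^{-2\alpha}$.

Our outer loop is elimination with importance weights, as in Beygelzimer, Dasgupta and Langford (2009) and, most closely, Katz-Samuels et al. (2021). The latter express label complexity through an optimal design problem, which they bound using $\vartheta d$. Our contribution is an explicit design whose cost is $\widetilde O(d)$. Query rules based on inverse margins, or on comparing a margin with its uncertainty, appear in Cesa-Bianchi, Gentile and Zaniboni (2006) and Dekel, Gentile and Sridharan (2012). Our measure of uncertainty comes from the work of Jambulapati et al. (2023) on sparsifying sums of norms.

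Our lower bound shares with Castro and Nowak (2008) and Wang and Singh (2016) the idea of hiding a weak signal beneath a stronger one that is common to all hypotheses. We do not use their lower bounds.

## 3 Problem setup and notations

Let $d\ge2$, let $\mathbb S$ be the unit sphere of $\mathbb R^d$, and let $|\cdot|$ be the Euclidean norm. Examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ have marginal $P=P_X$, which gives zero mass to each hyperplane through the origin. Write

$$h_w(x)=\mathrm{sgn}(w\cdot x),\qquad \mathrm{err}(w)=\Pr(h_w(x)\ne y),\qquad \rho(u,v)=P(h_u\ne h_v),$$

with $\mathrm{sgn}(0)=1$. We use $\mathrm{err}$ and $\rho$ for arbitrary classifiers as well. Let $w^*$ minimize $\mathrm{err}$ over $\mathbb S$. The excess risk of $w$ is $\mathrm{err}(w)-\mathrm{err}(w^*)$.

We put $L=\ln(ed)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $c_\alpha,C_\alpha$ depend only on $\alpha$.

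**Tsybakov noise condition.** We assume that for some $\mu\in(0,1]$ and $\alpha\in[0,1)$,

$$\mathrm{err}(w)-\mathrm{err}(w^*)\ge\mu\,\rho(w,w^*)^{1/(1-\alpha)}\qquad\text{for all }w\in\mathbb S.\tag{1}$$

This is also called the Bernstein class condition. Under the uniform distribution $\rho$ is the angle divided by $\pi$, and (1) is the condition of Wang and Singh (2016). We do not assume that $h_{w^*}$ is the Bayes classifier.

**Query models.** A stream-based algorithm sees independent draws from $P$ and decides for each whether to request its label. A membership query algorithm may request an independent label at any point. We treat $P$ as known, so the second kind can simulate the first. Our algorithm is stream-based and uses $P$ only through expectations of bounded functions of unlabeled points.

**Regular distributions.** We need only that $\rho$ locally resembles some norm. For $\kappa,R\in(0,1]$, call $P$ *$(\kappa,R)$-regular at $w^*$* if there is a norm $\|\cdot\|$ on $\mathbb R^d$ with the following two properties. For all $u,v\in\mathbb R^d$ with $M:=\max\{\|u-w^*\|,\|v-w^*\|\}\le R$,

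$$\rho(u,v)\le\|u-v\|+M/d.\tag{2}$$

If moreover $\|u-v\|\ge M/200$, and $u,v$ both lie on $\mathbb S$ or both lie in its tangent plane at $w^*$, then

$$\rho(u,v)\ge\kappa\|u-v\|.\tag{3}$$

We write $B(w^*,r)$ for balls in this norm. The norm may be far from Euclidean, and the algorithm is not told what it is. This freedom lets $\kappa$ be an absolute constant in great generality.

**Proposition 1.**

1. *Every mixture of isotropic log-concave distributions is $(c,1)$-regular at every $w^*$.*
2. *Suppose $x/|x|$ has a density $g$ on $\mathbb S$. For almost every $w^*$ with $\int_{\mathbb S\cap w^{*\perp}}g>0$, the distribution is $(1/2,R)$-regular at $w^*$ for some $R>0$.*
3. *If $g$ is continuous and positive, this holds for every $w^*$ with a common $R$.*
4. *Suppose $x=x_0+\varsigma G$, where $|x_0|\le1$, $0<\varsigma\le1$ and $G$ is an independent standard Gaussian vector. Then $P$ is $(1/2,cb^2\varsigma^4)$-regular at every $w^*$, where $b$ is the density of $w^*\cdot x$ at zero.*

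The proof is in Appendix C.

## 4 Noise-adaptive upper bounds

Put $r_0=1/4$ if $R=1$, and $r_0=R^2/(4d)$ otherwise. Define

$$H=\frac{d\ln^6(ed)}{\kappa^2\mu^{2(1-\alpha)}},\qquad T_0=\frac{d}{\mu^2(\kappa r_0)^{2/(1-\alpha)}}.$$

**Theorem 1.** *Suppose (1) holds and $P$ is $(\kappa,R)$-regular at $w^*$. Fix $\delta\in(0,1)$. Algorithm 1, which is given none of $\alpha,\mu,\kappa,R$, satisfies each of the following with probability at least $1-\delta$.*

*(a) Given a budget $T\ge CT_0\ln(e/\delta)$, it requests at most $T$ labels, and its output satisfies*

$$\mathrm{err}(\widehat w)-\mathrm{err}(w^*)\le\begin{cases}\left(\dfrac{CH\ln(e/\delta)}{\alpha^2T}\right)^{1/2\alpha},&\alpha>0,\\[3mm]2\exp\left(-\dfrac{T}{CH\ln(eT/\delta)}\right),&\alpha=0.\end{cases}$$

*(b) Given $\epsilon\in(0,1)$, its output has excess risk at most $\epsilon$. With $E=\lceil\log_2(1/\epsilon)\rceil$, the number of labels is at most*

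$$C_\alpha H\epsilon^{-2\alpha}\ln(e/\delta)+CT_0\ln(eE/\delta)$$

*if $\alpha>0$, and at most $C(HE+T_0)\ln(eE/\delta)$ if $\alpha=0$.*

By Proposition 1, the theorem applies with $\kappa=1/2$ to every density and almost every hyperplane through the data. In that case $H$ does not depend on $P$.

### 4.1 The algorithm

The algorithm maintains a set $V$ of candidate separators. Fix any $w_0\in V$, and let

$$D=\{x:h_w(x)\ne h_{w_0}(x)\text{ for some }w\in V\}.$$

Let $\mathcal K$ be the closed convex hull of $V-V$. It is the unit ball of a norm $\|\cdot\|_{\mathcal K}$ on its linear span. Let $Z$ be a random vector in that span with density proportional to $e^{-\|z\|_{\mathcal K}}$. Define

$$\sigma(x)=\sqrt{\mathbb E(Z\cdot x)^2},\qquad\tau(x)=\frac{\sigma(x)}{|w_0\cdot x|},$$

with $\tau=0$ when $\sigma=0$. Thus $1/\tau$ is a normalized margin. Let $\bar\tau$ be $\tau$ clipped to $[1,d]$, and put

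$$q(x)=\max\{\bar\tau(x),\ \mathbb E_P[\bar\tau\mid D]\},\qquad m=\int_Dq\,dP.$$

A point $x\in D$ is queried with probability $q(x)/d$, and other points are discarded. The queried points have law $dQ=q\mathbf 1_D\,dP/m$.

Sample sizes are set by the Rademacher average

$$\mathfrak R_n=\mathbb E\sup_{w\in V}\Big|\frac1n\sum_{i=1}^n\xi_if_w(x_i)\Big|,\qquad f_w=\frac mq\,\mathbf 1[h_w\ne h_{w_0}].$$

Here the $x_i\sim Q$ and the uniform signs $\xi_i$ are independent. This quantity involves no labels.

> **Algorithm 1: Active learning with normalized margins**
>
> **Input:** $\delta$, and either a budget $T$ or an accuracy $\epsilon$.
>
> Set $V_0=\mathbb S$. For $k=1,2,\ldots$ (up to $E$ if $\epsilon$ is given), put $\epsilon_k=2^{-k}$ and $V=V_{k-1}$, and do the following.
>
> 1. If $P(D)=0$, stop. If $P(D)\le\epsilon_k$, set $V_k=V$ and go to the next round.
> 2. Let $n_k$ be the smallest $n$ with $\mathfrak R_n\le\epsilon_k/32$. Put $\delta_k=\delta n_k/T$ if $T$ is given, and $\delta_k=\delta/(2(E-k+1)^2)$ otherwise.
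> 3. Let $J_k$ be the smallest positive odd integer that is at least $8\ln(1/\delta_k)$. If $J_kn_k$ exceeds the remaining budget, stop.
> 4. Collect $J_k$ batches of $n_k$ labeled points from $Q$. For $w\in V$, let $\widehat F(w)$ be the median over the batches of
> $$\frac1{n_k}\sum_i\frac m{q(x_i)}\big(\mathbf 1[h_w(x_i)\ne y_i]-\mathbf 1[h_{w_0}(x_i)\ne y_i]\big).$$
> 5. Set $V_k=\{w\in V:\widehat F(w)\le\min_V\widehat F+\epsilon_k/2\}$.
>
> **Output:** any element $\widehat w$ of the last candidate set.

Round $k$ reads at most $d/\epsilon_k$ unlabeled points per label in expectation. Each $V_k$ is a finite union of cells of a hyperplane arrangement, so no measurability questions arise.

### 4.2 Proof sketch of Theorem 1

The complete proof is in Appendix A. The following three lemmas assume (2) and $V\subseteq B(w^*,r)$ with $r\le r_0$. The first says that few points have a small normalized margin.

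**Lemma 1.** *For $1/4\le t\le d$ we have $P(\tau\ge t)\le Cdr/t$. Moreover, $P(D)\le Cdr$ and $m\le CdrL$.*

For $t=1,2,4,\ldots$ below $d$, define the layer

$$D_t=\{x\in D:\ t\le q(x)<2t,\ q(x)<d\}.$$

Outer layers have small $t$. They can have large mass and are sampled sparsely, so a VC bound is too weak there. The main step shows that, at coarse resolution, $V$ has entropy about $t$ on $D_t$, rather than $d$.

Let $\widehat\rho(u,v)$ be the fraction of $x_1,\ldots,x_n\sim Q$ that lie in $D_t$ and satisfy $h_u\ne h_v$.

**Lemma 2.** *For $1/(8d)\le s\le1/8$, there is a random $\eta_s\ge d^{-3}$ such that $V$ has a $4\eta_s$-net for $\widehat\rho$ of size at most $\exp(CtL/s)$. Furthermore,*

$$\mathbb E\eta_s\le C\Big(\frac{trs}m+\frac{tL}{sn}\Big),\qquad\mathbb E\sup_{w\in V}\widehat\rho(w,w_0)\le C\Big(\frac{tr}m+\frac{tL}n\Big).$$

The variance of $f_w$ on $D_t$ is at most of order $mr/t$. The factor $t$ therefore cancels in the product of variance and entropy, and chaining gives the following bound.

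**Lemma 3.** *If $n\ge64dL^2$, then $\mathfrak R_n\le CrL^3\sqrt{d/n}$.*

By (1) and (3), round $k$ has $r\approx\kappa^{-1}(\epsilon_k/\mu)^{1-\alpha}$. Hence $n_k\le CH\epsilon_k^{-2\alpha}$, and the last rounds dominate the cost. Each round receives a share of the failure probability proportional to its batch size. This is why no factor of $\log T$ appears when $\alpha>0$.

### 4.3 Extension to smooth nonlinear classes

Let $h_w(x)=\mathrm{sgn}f(x,w)$, where $w$ ranges over a compact set $\mathcal W\subset\mathbb R^d$ and $x$ lies in a Euclidean space of any dimension. Assume that $f$ is $C^2$ on the whole space and that the class has finite VC dimension and the usual measurability properties. Assume also that $P$ has a continuous, compactly supported density $p$.

Let $\Gamma=\{x\in\operatorname{supp}p:f(x,w^*)=0\}$. In the spirit of Friedman (2009), we require:

- **(S1)** $\nabla_xf(x,w^*)\ne0$ on $\Gamma$.
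- **(S2)** $\mathcal N(z)=\int_\Gamma|z\cdot\nabla_wf|\,p/|\nabla_xf|$, with gradients taken at $w^*$, is a norm.
- **(S3)** $\rho(w_j,w^*)\to0$ implies $w_j\to w^*$ for sequences in $\mathcal W$.

Run Algorithm 1 from $V_0=\mathcal W$, with $\sigma(x)^2=\mathbb E(Z\cdot\nabla_wf(x,w_0))^2$ and $\tau(x)=\sigma(x)/|f(x,w_0)|$.

**Theorem 2.** *Suppose these assumptions hold, and (1) holds on $\mathcal W$ with $\alpha\in(0,1)$. Then the conclusions of Theorem 1 hold with $\kappa=1/4$ and some finite $T_0$ depending on $f,\mathcal W,P,w^*,\mu,\alpha$.*

The leading term depends on the class only through its number of parameters. The proof is in Appendix A.2.

## 5 Lower bounds

We now fix the data distribution and let only the labels be adversarial. For $\alpha\in(0,1)$, put

$$\mu_\alpha=(1-\alpha)2^{-1-1/(1-\alpha)},\qquad\underline\epsilon=c_\alpha\Big(\frac{\kappa^2d}{\mu^{2(1-\alpha)}T}\Big)^{1/2\alpha}.$$

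**Theorem 3.** *Suppose $P$ is $(\kappa,R)$-regular at some unit vector. Let $\mu\le\mu_\alpha$ and $T\ge C_\alpha d\mu^{-2}R^{-4\alpha/(1-\alpha)}$. Consider algorithms that request at most $T$ labels and output an arbitrary classifier.*

*(a) For every membership query algorithm, there is a label distribution satisfying (1) under which the excess risk is at least $\underline\epsilon$ with probability at least $1/2$.*

*(b) For every algorithm that queries only among $N$ independent draws from $P$, there is a label distribution satisfying (1), with a linear Bayes classifier, under which the excess risk is at least $\underline\epsilon/\ln(eN)$ with probability at least $1/4$.*

By Proposition 1, the theorem applies to every density with $\kappa=1/2$.

Let $\mathcal E_T$ be the infimum of the excess risks that an algorithm with $T$ labels can guarantee, with probability $0.9$, under all label distributions satisfying (1). Proposition 1(3), Theorem 1(a) and Theorem 3(a) give the following.

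**Corollary 1.** *Suppose $x/|x|$ has a continuous positive density, $\alpha\in(0,1)$ and $\mu\le\mu_\alpha$. In both query models, for all sufficiently large $T$,*

$$c_\alpha\Big(\frac dT\Big)^{1/2\alpha}\le\mu^{(1-\alpha)/\alpha}\,\mathcal E_T\le C_\alpha\Big(\frac{d\ln^6(ed)}T\Big)^{1/2\alpha}.$$

### 5.1 Proof sketch of Theorem 3

Let $w_0$ be the regular point and let $d'=d-1$. Let $Z\in w_0^\perp$ have density proportional to $e^{-\|z\|}$, and put $W=w_0+\theta Z/d'$. We select hypotheses among the typical values of $W$.

**Lemma 4.** *Let $0<\theta\le R/4$, and let $G\ge0$ be measurable. There are at least $9^{d'}$ vectors $w_i$ such that*

$$\rho(w_i,w_0)\le8\theta,\qquad G(w_i)\le4\,\mathbb EG(W),\qquad\rho(w_i,w_j)\ge\Delta:=\kappa\theta/50\quad(i\ne j).$$

Every label distribution contains a common signal that favors $h_{w_0}$ and grows with the normalized margin. This signal enforces (1) far from $w_0$ and carries no information. We add a signal of size about $\sqrt{d/T}$ that favors the $i$th hypothesis.

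The common signal could displace the optimum, since we know little about the shape of $P$. To prevent this, we first move each $w_i$ to a nearby penalized minimizer, as in the variational principle of Ekeland (1974). Fano's inequality then applies. The complete proof is in Appendix B.

## 6 Discussion and remarks

**Comparison with disagreement-based bounds.** Consider a continuous positive density whose restriction to the equator of $w^*=e_d$ is concentrated, in equal parts, near $\pm e_1,\ldots,\pm e_{d-1}$. This is a smoothed version of the example of Mahalanabis (2011).

For small $s$, the $d-1$ separators $e_d+se_i$ disagree with $w^*$ on nearly disjoint regions of nearly equal mass $r$. Thus $\vartheta=\Omega(d)$. A predictor with error at most $r/4$ against $w^*$ and against each of these separators must abstain on about half of every region or more. So the quantity of Zhang and Chaudhuri (2014) is also $\Omega(d)$. Both resulting label bounds are quadratic in $d$, whereas Theorem 1 is nearly linear.

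**Connection to sparsification.** The density $e^{-\|z\|}$ and the shift argument for covering numbers are taken from Jambulapati et al. (2023), who adapt the Pajor–Talagrand proof of the dual Sudakov inequality. Related sampling methods go back to Bourgain, Lindenstrauss and Milman (1989) and are used in active regression (Chen and Dereziński 2021; Musco et al. 2022).

Those analyses use the continuity of the loss. For the 0/1 loss we must also bound, uniformly over $V$, the number of sample points near each candidate hyperplane. We do so by a change of measure, as in PAC-Bayesian margin bounds (Langford and Shawe-Taylor 2002).

**Future work.** We do not know whether any power of $\log d$ is necessary. Our factor $\ln(1/\delta)$ multiplies $d$, whereas it is additive in the known log-concave bounds. The label distributions in Theorem 3(a) need not have a linear Bayes classifier, so we leave undetermined the rate for membership queries under that additional assumption. Finally, we do not know a polynomial-time algorithm with the guarantee of Theorem 1.

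## Appendix A: Proof of Theorem 1

We use the following standard facts.

**(F1)** Linear images of log-concave vectors are log-concave. A symmetric log-concave variable $X$ of variance one has density at most $1$ and satisfies $\Pr(|X|\ge s)\le e^{1-s}$ (Lovász and Vempala 2007, Section 5). In particular, $\Pr(X>1/4)\ge1/4$.

**(F2)** If $Z$ has density proportional to $e^{-\|z\|}$ on a $j$-dimensional normed space, then $\mathbb E\|Z\|=j$ and $\mathbb E\|Z\|^2=j(j+1)$. The normalizing constant is $j!$ times the volume of the unit ball. These identities follow by integration in polar coordinates.

**(F3)** Fix $n$ points and a class $\mathcal G$ whose empirical $L_2$ norms are at most $a$. Its Rademacher average is at most $a\sqrt{2\ln(2|\mathcal G|)/n}$. It is also at most $Cn^{-1/2}\int_0^a\sqrt{\ln(2N(s))}\,ds$, where $N(s)$ is the empirical $L_2$ covering number. For the indicators of a class of VC dimension $v$, multiplied by a fixed $[0,1]$-valued function, $N(s)\le(C/s)^{Cv}$ for $s\le1$. Such a class has Rademacher average at most $C\sqrt{v/n}$ (Boucheron, Lugosi and Massart 2013, Chapter 13).

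**Correctness.** Condition on the past at a round that requests labels. Each batch estimate is the sample mean of $y\,h_{w_0}(x)f_w(x)$, whose expectation is $F(w)=\mathrm{err}(w)-\mathrm{err}(w_0)$.

By symmetrization, the expected supremum of its error over $V$ is at most $2\mathfrak R_{n_k}\le\epsilon_k/16$. By Markov's inequality, the supremum is at most $\epsilon_k/4$ with probability at least $3/4$. By Hoeffding's inequality, this holds for a majority of the batches except with probability $e^{-J_k/8}\le\delta_k$. In that case

$$\sup_V|\widehat F-F|\le\epsilon_k/4.\tag{4}$$

Each $\delta_k$ is determined by the past. On every run, the $\delta_k$ of the rounds that request labels sum to at most $\delta$. Hence (4) holds in all these rounds with probability at least $1-\delta$. We assume this event from now on.

By induction, $w^*\in V_k$ and every element of $V_k$ has excess risk at most $\epsilon_k$. This follows from (4) and step 5 if the round requests labels, and from $P(D)\le\epsilon_k$ otherwise. If the algorithm stops because $P(D)=0$, its output has excess risk zero.

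**Batch sizes.** By the definition of $q$, we have $m/q\le2P(D)\le2$. So (F3) gives $n_k\le Cd/\epsilon_k^2$ in every round.

Next we claim that

$$\rho(w,w^*)\ge\kappa\min\{\|w-w^*\|,R\}\qquad(w\in\mathbb S).\tag{5}$$

Inside $B(w^*,R)$ this is (3), and for $w=-w^*$ it is trivial. Otherwise, take $w'$ on the shortest arc from $w^*$ to $w$ with $\|w'-w^*\|=R$. Since $w'$ is a positive combination of $w^*$ and $w$, we have $\rho(w,w^*)\ge\rho(w',w^*)\ge\kappa R$.

Call round $k$ *late* if $r_k:=\kappa^{-1}(2\epsilon_k/\mu)^{1-\alpha}\le r_0$, and *early* otherwise. In a late round, (1) and (5) give $V_{k-1}\subseteq B(w^*,r_k)$. Since $r_k\ge\epsilon_k$, Lemma 3 gives

$$n_k\le CdL^6r_k^2/\epsilon_k^2\le CH\epsilon_k^{-2\alpha}.\tag{6}$$

In an early round, $\epsilon_k>\frac\mu2(\kappa r_0)^{1/(1-\alpha)}$. Summing geometric series, we get

$$\sum_{\text{early}}n_k\le CT_0,\qquad\sum_{\text{early}}\sqrt{n_k}\le C\sqrt{T_0}.\tag{7}$$

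**Part (a).** Put $\ell=\ln(e/\delta)$. If $n_k\ell\le T$, round $k$ costs

$$J_kn_k\le8n_k\big(\ell+\ln(T/n_k)\big)\le16\sqrt{\ell Tn_k}.$$

Here we used $\ell\le\sqrt{\ell T/n_k}$ and $\ln z\le\sqrt z$. By (7), the early rounds cost at most $T/2$ when $T\ge CT_0\ell$.

Let $\alpha>0$. By (6), the late rounds up to round $K$ satisfy $\sum\sqrt{n_k}\le C\sqrt H\epsilon_K^{-\alpha}/\alpha$. They therefore fit in the other half of the budget whenever $\epsilon_K^{2\alpha}\ge CH\ell/(\alpha^2T)$. Taking the largest such $K$ proves the bound. If there is no such $K\ge1$, the bound is trivial after increasing $C$.

If $\alpha=0$, each late round costs at most $CH\ln(eT/\delta)$. So at least $\lfloor T/(2CH\ln(eT/\delta))\rfloor$ rounds are completed, which proves the second bound.

**Part (b).** Round $k$ costs at most $8n_k\ln(2e(E-k+1)^2/\delta)$. Sum this over $k\le E$, using (6) and (7). For $\alpha>0$, use also $\sum_{j\ge0}4^{-\alpha j}(1+\ln(j+1))\le C_\alpha$. ∎

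### A.1 Proofs of the technical lemmas in Section 4.2

For later use, we allow any scores that are affine in the parameter:

$$h_w=\mathrm{sgn}\,\phi_w,\qquad\phi_w(x)=\phi_{w_0}(x)+(w-w_0)\cdot\psi(x).$$

Now $\sigma^2=\mathbb E(Z\cdot\psi)^2$ and $\tau=\sigma/|\phi_{w_0}|$. Such a class has VC dimension at most $d+1$. Linear separators are the case $\phi_w(x)=w\cdot x$.

For $w\in V$ we have $\|w-w_0\|_{\mathcal K}\le1$. By the triangle inequality, for every $\nu>0$ and every function $\Phi\ge0$,

$$\mathbb E\,\Phi(w+\nu Z)\le e^{1/\nu}\,\mathbb E\,\Phi(w_0+\nu Z).\tag{8}$$

**Proof of Lemma 1.** If $\tau(x)\ge t$, then by (F1) the parameter $w_0+4Z/t$ disagrees with $w_0$ at $x$ with probability at least $1/4$. Hence

$$P(\tau\ge t)\le4\,\mathbb E\rho(w_0,w_0+4Z/t).\tag{9}$$

Put $Y=\|4Z/t\|$. Since $\|z\|\le2r\|z\|_{\mathcal K}$, (F2) gives $\mathbb EY\le8dr/t$ and $\mathbb EY^2\le128d^2r^2/t^2$.

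When $Y\le R/2$, (2) bounds the disagreement in (9) by $2Y+r$, and $r\le dr/t$. If $R=1$, then $\Pr(Y>R/2)\le16dr/t$. Otherwise $r\le R^2/(4d)$, and

$$\Pr(Y>R/2)\le4\,\mathbb EY^2/R^2\le128dr/t^2\le512dr/t.$$

This proves the first claim.

Apply (8) with $\nu=1$ and $\Phi(v)=((v-w_0)\cdot\psi)^2$. Since $Z$ is symmetric, this gives $((w-w_0)\cdot\psi)^2+\sigma^2\le e\sigma^2$. Hence

$$|(w-w_0)\cdot\psi(x)|\le2\sigma(x)\qquad(w\in V).\tag{10}$$

So $\tau\ge1/2$ on $D$, and $P(D)\le Cdr$. Finally,

$$m\le2\int_D\bar\tau\,dP\le2P(D)+2\int_1^dP(\tau>t)\,dt\le CdrL.\tag{11}$$

∎

The next two proofs use $D$ and $q$ only through $\bar\tau\le q\le d$ and $m\le CdrL$.

**Proof of Lemma 2.** On $D_t$ we have $\tau<2t$. A point of $D_t$ with $\phi_{w_0}=0$ therefore has $\sigma=0$. All parameters in the affine hull of $V$ agree at such points, so we remove them from $D_t$. On the remaining points define $\zeta_v=\phi_v/\phi_{w_0}$.

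Put $\lambda=1+3\ln d$ and $\nu=s/(2t\lambda)$. By (F1),

$$\Pr_Z\big(|\zeta_{w+\nu Z}(x)-\zeta_w(x)|\ge s\big)\le e^{1-\lambda}=d^{-3}\qquad(x\in D_t).\tag{12}$$

*Step 1: the mass near one boundary.* Fix $w\in V$. For $a\le1/2$, put $w^a=w_0+(w-w_0)/(1-a)$, and let $w^{-\infty}=w_0$. Then $w^a\in B(w^*,3r)$, and $\zeta_{w^a}=(\zeta_w-a)/(1-a)$ for finite $a$.

Let $-\infty\le a<b\le1/2$. If $a<\zeta_w(x)<b$, then $w^a$ and $w^b$ disagree at $x$. Also $\|w^a-w^b\|\le8r\min\{b-a,1\}$. By (2),

$$Q\big(D_t\cap\{a<\zeta_w<b\}\big)\le\frac{2t}m\Big(8r\min\{b-a,1\}+\frac{3r}d\Big).\tag{13}$$

*Step 2: the empirical mass near all boundaries.* Let $Q_n$ be the empirical measure. Fix $a\in\{-s,-\infty\}$. For $j=0,1,2$, put

$$S_j(v)=\{x\in D_t:\ a-js<\zeta_v(x)<s+js\}.$$

Define

$$\Psi(v)=nQ_n(S_1(v))-2nQ(S_1(v)),\qquad\Xi=\mathbb E_Z\,e^{\Psi(w_0+\nu Z)}.$$

For fixed $v$, the binomial moment generating function gives $\mathbb Ee^{\Psi(v)}\le1$, because $e-1\le2$. Hence $\mathbb E\ln\Xi\le0$. By Jensen's inequality and (8), for all $w\in V$ simultaneously,

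$$\mathbb E_Z\Psi(w+\nu Z)\le1/\nu+\ln\Xi.$$

By (12),

$$\mathbb E_ZQ_n(S_1(w+\nu Z))\ge\tfrac12Q_n(S_0(w)),\qquad\mathbb E_ZQ(S_1(w+\nu Z))\le Q(S_2(w))+d^{-3}.$$

Combining these inequalities gives

$$\mathbb E\sup_{w\in V}Q_n(S_0(w))\le4\sup_{w\in V}Q(S_2(w))+4d^{-3}+\frac{4t\lambda}{sn}.\tag{14}$$

Since $m\le CdrL$, $L\le d$ and $s\ge1/(8d)$, we have $d^{-3}\le Ctrs/m$ and $r/d\le8rs$.

Take $a=-s$, and define

$$\eta_s=d^{-3}+\sup_{w\in V}Q_n\big(D_t\cap\{|\zeta_w|<s\}\big).$$

Then (13) and (14) give the stated bound on $\mathbb E\eta_s$. Next take $a=-\infty$ and $s=1/8$. Disagreement between $w$ and $w_0$ implies $\zeta_w\le0$, so we obtain the stated bound on $\mathbb E\sup_w\widehat\rho(w,w_0)$.

*Step 3: the net.* If $w$ and $w+\nu Z$ disagree at $x\in D_t$, then either $|\zeta_w(x)|<s$ or the event in (12) occurs. Hence $\mathbb E_Z\widehat\rho(w,w+\nu Z)\le\eta_s$.

By Markov's inequality, the closed $\widehat\rho$-ball of radius $2\eta_s$ around $w$ contains $w+\nu Z$ with probability at least $1/2$. By (8), it contains $w_0+\nu Z$ with probability at least $e^{-1/\nu}/2$.

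Points of $V$ at pairwise distance greater than $4\eta_s$ have disjoint balls. So there are at most $2e^{1/\nu}\le\exp(CtL/s)$ such points. A maximal set of them is the required net. ∎

**Proof of Lemma 3.** Put $\gamma=L\sqrt{d/n}\le1/8$. On $\{q=d\}$ the weight is $m/d\le CrL$. By (F3), this region contributes at most $Cr\gamma$ to $\mathfrak R_n$.

Fix a layer $D_t$. The empirical $L_2$ norm of $(f_u-f_v)\mathbf 1_{D_t}$ is at most $(m/t)\sqrt{\widehat\rho(u,v)}$. Its empirical $L_1$ norm is at most $(m/t)\widehat\rho(u,v)$.

Let $s_j=2^{-j}$, and let $j^*\ge3$ be the largest index with $s_{j^*}\ge\max\{\gamma,1/(8d)\}$. Then $j^*\le CL$. For $3\le j\le j^*$, let $\pi_jw$ be a nearest point to $w$ in the net of Lemma 2 at scale $s_j$. Put $\pi_2w=w_0$. Since $f_{w_0}=0$,

$$f_w=\sum_{j=3}^{j^*}(f_{\pi_jw}-f_{\pi_{j-1}w})+(f_w-f_{\pi_{j^*}w}).$$

Given the sample, the $j$th difference ranges over at most $\exp(CtL/s_j)$ functions. Apply (F3) conditionally, and then Jensen's inequality and Lemma 2. The contribution of this difference on $D_t$ is at most

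$$C\frac mt\sqrt{\Big(\frac{trs_j}m+\frac{tL}{s_jn}\Big)\frac{tL}{s_jn}}\le C\Big(\sqrt{\frac{mrL}n}+\frac{mL}{s_jn}\Big)\le Cr\Big(\gamma+\frac{\gamma^2}{s_j}\Big)\le Cr\gamma.\tag{15}$$

For the remainder, write $s=s_{j^*}$. If $\gamma\ge1/(8d)$, then $\gamma\le s\le2\gamma$. The $L_1$ bound gives a contribution of at most

$$\frac{4m}t\,\mathbb E\eta_s\le Cr(s+\gamma^2/s)\le Cr\gamma.$$

If $\gamma<1/(8d)$, use the entropy integral in (F3) for differences of two members of a VC class. Since $\eta_s\ge d^{-3}$, the contribution is at most $C(m/t)\,\mathbb E\sqrt{dL\eta_s/n}$. Here $s\le1/(4d)$, so $dL\le tL/s$ and (15) applies again.

Each layer thus contributes at most $CLr\gamma$. There are at most $CL$ layers, so $\mathfrak R_n\le CL^2r\gamma$. ∎

### A.2 Extension to smooth nonlinear classes

**Proof of Theorem 2.** Let $C_f$ denote constants that may depend on the problem, including $d$, but not on the round. Put $\|\cdot\|=2\mathcal N$. Linearize at $w_0$ by setting

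$$\psi(x)=\nabla_wf(x,w_0),\qquad\phi_w(x)=f(x,w_0)+(w-w_0)\cdot\psi(x).$$

Let $\widetilde h_w=\mathrm{sgn}\,\phi_w$, and let $\widetilde\rho$ be the disagreement metric of this class. For $w_0,u,v$ near $w^*$, put $u_s=u+s(v-u)$. The coarea formula gives

$$\widetilde\rho(u,v)=\int_0^1\int_{\{\phi_{u_s}=0\}}\frac{|(v-u)\cdot\psi|\,p}{|\nabla_x\phi_{u_s}|}\,ds.$$

As $w_0,u,v\to w^*$, the function $\phi_{u_s}$ tends to $f(\cdot,w^*)$ in $C^1$ on compact sets. By (S1), the implicit function theorem and the continuity of $p$, the inner integral is $\mathcal N(v-u)+o(|v-u|)$. By (S2), there is $R>0$ such that for $w_0,u,v\in B(w^*,R)$,

$$\tfrac13\|u-v\|\le\widetilde\rho(u,v)\le\|u-v\|.$$

By (S1), after decreasing $R$ we also have $P(|\phi_u|\le s)\le C_fs$ for all $s>0$. Taylor's theorem gives $|f(\cdot,w)-\phi_w|\le C_f\|w-w_0\|^2$ on the support of $P$. Therefore

$$P(h_w\ne\widetilde h_w)\le C_f\|w-w_0\|^2.\tag{16}$$

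Taking $w_0=w^*$ shows that $\rho(w,w^*)\ge\|w-w^*\|/4$ near $w^*$. The correctness argument for Algorithm 1 is unchanged. So by (1) and (S3), for all $k$ beyond a fixed index,

$$V_{k-1}\subseteq B(w^*,r),\qquad r=4(2\epsilon_k/\mu)^{1-\alpha}.$$

By (10), every $x\in D$ in the support satisfies $|f(x,w_0)|\le2\sigma(x)+C_fr^2$. So either $\tau(x)\ge1/4$ or $|f(x,w_0)|\le2C_fr^2$. Lemma 1 gives $P(D)\le Cdr+C_fr^2$, and (11) then gives $m\le CdrL$ for small $r$.

Lemma 3 now applies to the linearized class on the region $D$. Its Rademacher average is at most $\epsilon_k/64$ when $n=\lceil CH\epsilon_k^{-2\alpha}\rceil$.

It remains to bound the average of

$$\frac mq\big(\mathbf 1[h_w\ne h_{w_0}]-\mathbf 1[\widetilde h_w\ne h_{w_0}]\big).$$

The positive and negative parts of the bracket are indicators from classes of VC dimension $v\le C_f$. By (16), these sets have $Q$-mass at most $\eta=\min\{1,C_fr^2/m\}$. Since $m\le C_fr$, we may assume $\eta\ge r$.

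A class of sets with VC dimension $v$ and masses at most $\eta$ has Rademacher average at most

$$C\Big(\sqrt{v\eta\ln(e/\eta)/n}+v\ln(e/\eta)/n\Big)$$

(Giné and Koltchinskii 2006). By the contraction principle, the remaining average is at most

$$C_f\Big(\sqrt{r^3\ln(e/r)/n}+r\ln(e/r)/n\Big).$$

Since $\alpha>0$, $n$ grows as a positive power of $1/r$. This bound is therefore $o(r/\sqrt n)=o(\epsilon_k)$.

Thus (6) holds beyond a fixed round. The earlier rounds have $n_k\le C_f/\epsilon_k^2$, so (7) holds with a finite $T_0$. The rest of the proof of Theorem 1 applies unchanged. ∎

## Appendix B: Proof of Theorem 3

**Proof of Lemma 4.** By (F2) and Markov's inequality, the event

$$\|W-w_0\|\le4\theta,\qquad G(W)\le4\,\mathbb EG(W)$$

has probability at least $1/2$. By (F2), any ball of radius $\theta/50$ contains $W$ with probability at most $(d'/50)^{d'}/d'!\le18^{-d'}$.

A maximal $\theta/50$-separated set of points satisfying the two displayed conditions therefore has at least $18^{d'}/2\ge9^{d'}$ elements. The bounds on $\rho$ follow from (2) and (3). ∎

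**The common signal.** Put $p=\alpha/(1-\alpha)$, and set

$$A=(1+p)2^{1+p}\mu\le\tfrac12,\qquad\gamma=\sqrt{d'/(6T)}\le\tfrac12.$$

With $\sigma(x)^2=\mathbb E(Z\cdot x)^2$, define

$$\omega(x)=\frac{d'|w_0\cdot x|}{\sigma(x)},\qquad F(s)=P(\omega\le s),\qquad U(x)=F(\omega(x)).$$

We take $\omega=\infty$ where $\sigma=0$. Since $P(U\le s)\le s$, every measurable set $S$ satisfies

$$\int_SU^p\,dP\ge\frac{P(S)^{1+p}}{1+p}.\tag{17}$$

As in (9), $F(s)\le4\,\mathbb E\rho(w_0,w_0+4sZ/d')$. The variable $Y=\|4sZ/d'\|$ has mean $4s$ and second moment at most $32s^2$. By (2), the disagreement is at most $2Y+\mathbf 1[Y>R]$. Hence

$$F(s)\le32s+128s^2/R^2.\tag{18}$$

By (F1), we also have

$$\Pr_Z\big(h_W(x)\ne h_{w_0}(x)\big)\le e^{1-\omega(x)/\theta}.\tag{19}$$

**The information bound.** Two $\{\pm1\}$-valued variables with means $a$ and $b$ have KL divergence at most $(a-b)^2/(1-b^2)$. Suppose at least $9^{d'}$ regression functions all lie pointwise within $\gamma$ of one reference function bounded in absolute value by $1/2$.

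By the chain rule, the transcript of $T$ adaptive queries has divergence at most $\frac43T\gamma^2\le d'/4$ from the reference transcript. By Fano's inequality, every estimate of a uniformly random index is wrong with probability at least

$$1-\frac{d'/4+\ln2}{d'\ln9}\ge\frac12.\tag{20}$$

**Part (a).** For any classifier $h$, put

$$G(h)=A\int_{\{h\ne h_{w_0}\}}U^p\,dP,$$

and write $G(w)=G(h_w)$. Define

$$K_p=\sum_{j\ge1}e^{2-j}(160j^2)^{1+p},\qquad\theta=\Big(\frac{\gamma\kappa}{3200K_pA}\Big)^{1/p}.$$

The assumption on $T$ ensures $\theta\le R^2/4$. So (18) gives $F(j\theta)\le160j^2\theta$. Split the space according to $(j-1)\theta<\omega\le j\theta$ and use (19). This gives $\mathbb EG(W)\le K_pA\theta^{1+p}$. Lemma 4 thus provides vectors $w_i$ with $G(w_i)\le\gamma\Delta/16$.

Let $v_i$ minimize $G(w)+\frac\gamma2\rho(w,w_i)$ over $\mathbb S$. This function is continuous because hyperplanes have zero mass. Comparing $v_i$ with $w_i/|w_i|$ gives

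$$G(v_i)\le\gamma\Delta/16,\qquad\rho(v_i,w_i)\le\Delta/8.$$

Hence $\rho(v_i,v_j)\ge3\Delta/4$ for $i\ne j$, and $\rho(v_i,w_0)\le9\theta$. Minimality and the triangle inequality also give

$$G(w)-G(v_i)\ge-\tfrac\gamma2\rho(w,v_i)\qquad(w\in\mathbb S).\tag{21}$$

Define the $i$th label distribution by

$$\mathbb E_i[y\mid x]=AU(x)^ph_{w_0}(x)+\gamma h_{v_i}(x).$$

For every classifier $h$,

$$\mathrm{err}_i(h)-\mathrm{err}_i(v_i)=G(h)-G(v_i)+\gamma\rho(h,v_i).\tag{22}$$

We check (1) with $w^*=v_i$. Let $w\in\mathbb S$ and $\varrho=\rho(w,v_i)$.

- If $\mu\varrho^p\le\gamma/2$, then by (21) the excess risk is at least $\gamma\varrho/2\ge\mu\varrho^{1+p}$.
- Otherwise $\varrho>(\gamma/2\mu)^{1/p}\ge18\theta$, because $K_p\ge18^p$ and $A\ge\mu$. Then $\rho(w,w_0)\ge\varrho/2$ and $\gamma\varrho\ge G(v_i)$. By (22) and (17), the excess risk is at least $G(w)\ge A(\varrho/2)^{1+p}/(1+p)=\mu\varrho^{1+p}$.

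Since $1+p=1/(1-\alpha)$, this is (1).

Estimate the index by the $v_j$ nearest in $\rho$ to the output $\widehat h$. Apply (20) with reference function $AU^ph_{w_0}$. For some $i$, we get $\rho(\widehat h,v_i)\ge3\Delta/8$ with probability at least $1/2$. On that event, (22) shows that the excess risk is at least

$$\gamma\Delta/4\ge c_\alpha(\kappa\gamma)^{1/\alpha}\mu^{-(1-\alpha)/\alpha}.$$

This proves (a).

**Part (b).** Put

$$s_1=\frac{(\gamma/A)^{1/p}}{160},\qquad\theta=\frac{s_1}{1+\ln(16N)}.$$

The assumption on $T$ ensures $s_1\le R^2/4$. By (18), $AU^p\le\gamma$ on the band $\{\omega\le s_1\}$.

Now let $G(w)=P(h_w\ne h_{w_0},\ \omega>s_1)$. By (19), $\mathbb EG(W)\le1/(16N)$. Lemma 4 provides vectors $w_i$ with $G(w_i)\le1/(4N)$. Define

$$\mathbb E_i[y\mid x]=\max\{\gamma,AU(x)^p\}\,h_{w_i}(x).$$

The Bayes classifier is $h_{w_i}$, and (17) gives (1). Every classifier $h$ has excess risk at least $\gamma\rho(h,w_i)$.

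Modify these distributions by replacing $h_{w_i}$ with $h_{w_0}$ outside the band. The modified regression functions agree outside the band and equal $\pm\gamma$ inside it. So (20) applies to them.

For each $i$, the modification affects a set of mass $G(w_i)$. With probability at least $3/4$, none of the $N$ unlabeled points lies in this set. The original and modified runs can be coupled to coincide on that event.

Under the original distributions, the nearest-index estimate is therefore wrong with probability at least $1/4$ for some $i$. When it is wrong, the excess risk is at least

$$\gamma\Delta/2\ge c_\alpha\,\kappa\,\gamma^{1/\alpha}\mu^{-(1-\alpha)/\alpha}/\ln(eN).$$

Since $\kappa\ge\kappa^{1/\alpha}$, this proves (b). ∎

## Appendix C: Proof of Proposition 1

**Part 1.** For an isotropic log-concave distribution, $\rho(u,v)$ is within absolute constant factors of the angle between $u$ and $v$ (Balcan and Long 2013; Awasthi et al. 2016). Mixtures inherit this property.

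Within Euclidean distance $1/2$ of $w^*$, the angle is at most $2|u-v|$. If $u,v$ also both lie on the sphere or both lie in the tangent plane, it is at least $c|u-v|$. So the norm $C|\cdot|$ works with $R=1$.

**A criterion for the other parts.** For a nonnegative integrable function $g$ on $\mathbb S$, put

$$\rho^g(u,v)=\int_{\{h_u\ne h_v\}}g,\qquad\mathcal N^g_w(z)=\frac1{|w|}\int_{\mathbb S\cap w^\perp}|z\cdot x|\,g(x).$$

Suppose the segment $u_s=u+s(v-u)$ avoids the origin. A point $x$ changes sign at $s(x)=-(u\cdot x)/((v-u)\cdot x)$. This function has spherical gradient of length $|u_{s(x)}|/|(v-u)\cdot x|$. The coarea formula therefore gives

$$\rho^g(u,v)=\int_0^1\mathcal N^g_{u_s}(v-u)\,ds.\tag{23}$$

We omit the superscript when $g$ is the density of $x/|x|$. If $0<\int_{\mathbb S\cap w^{*\perp}}g<\infty$, then $\|z\|_0=\mathcal N_{w^*}(z)+|w^*\cdot z|$ is a norm.

Put $M_0=\max\{\|u-w^*\|_0,\|v-w^*\|_0\}$. Suppose that whenever $M_0\le R$,

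$$|\rho(u,v)-\mathcal N_{w^*}(u-v)|\le\tfrac1{10}\|u-v\|_0+\frac{M_0}{2000d},\tag{24}$$

$$|w^*\cdot(u-v)|\le\tfrac1{10}\|u-v\|_0\qquad\text{if }u,v\in\mathbb S.\tag{25}$$

Then the norm $1.1\|\cdot\|_0$ satisfies (2). For the pairs in (3), we have $\rho(u,v)\ge0.7\|u-v\|_0$. So $P$ is $(1/2,R)$-regular at $w^*$.

For unit vectors, $(u+v)\cdot(u-v)=0$, and hence

$$|w^*\cdot(u-v)|\le|u-v|\max\{|u-w^*|,|v-w^*|\}.\tag{26}$$

So (25) always holds for small $R$, and it remains to prove (24).

**Part 3.** If $g$ is continuous, then $\mathcal N^g_w(z)$ is uniformly continuous on $\{1/2\le|w|\le2,\ |z|\le1\}$. By (23),

$$\rho^g(u,v)=\mathcal N^g_{w^*}(u-v)+o(|u-v|)\qquad(u,v\to w^*),\tag{27}$$

uniformly in $w^*$. If $g$ is also positive, $\|\cdot\|_0$ is bounded below by a multiple of $|\cdot|$ that does not depend on $w^*$. Thus (24) and (25) hold with a common $R$.

**Part 2.** Choose continuous $g_j\ge0$ such that $\chi_j=|g-g_j|$ satisfies $\sum_j\int\chi_j<\infty$. Put $I_j(w)=\int_{\mathbb S\cap w^\perp}\chi_j$. The integral of $I_j$ over $\mathbb S$ is a fixed multiple of $\int\chi_j$. So for almost every $w$, all $I_j(w)$ are finite and $I_j(w)\to0$.

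Apply (23) and Lebesgue's differentiation theorem along lines parallel to the coordinate vectors $e_i$. For almost every $w\in\mathbb R^d$ and all $i,j$,

$$\frac{\rho^{\chi_j}(w-se_i,w+se_i)}{2s}\longrightarrow\mathcal N^{\chi_j}_w(e_i)\qquad(s\to0).$$

This property is invariant under positive scaling of $w$, so it holds for almost every $w\in\mathbb S$. For unit $w$, the limit is at most $I_j(w)$. Fix $w^*$ for which this property holds and $I_j(w^*)\to0$.

Let $u,v$ be at $\ell_1$-distance less than $s$ from $w^*$. If they disagree at $x$, then $|w^*\cdot x|<s\max_i|x_i|$. So $w^*-se_i$ and $w^*+se_i$ disagree at $x$ for some $i$. Also $\mathcal N^{\chi_j}_{w^*}(u-v)\le2sI_j(w^*)$. Using (27) for $g_j$, we obtain

$$\limsup_{s\to0}\ \frac1s\sup_{u,v}|\rho(u,v)-\mathcal N_{w^*}(u-v)|\le(2d+2)I_j(w^*).$$

Letting $j\to\infty$ shows that the left side of (24) is $o(M_0)$. This proves Part 2.

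**Part 4.** Let $\bar w=w/|w|$, let $z_w$ be the projection of $z$ onto $w^\perp$, and let $\varphi$ be the standard normal density. In polar coordinates, $\mathcal N_w(z)$ is the density of $w\cdot x$ at zero times $\mathbb E[\,|z\cdot x|\mid w\cdot x=0]$. Since $z_w\cdot G$ is independent of $w\cdot G$,

$$\mathcal N_w(z)=\mathbb E_{x_0}\Big[\frac{\varphi(\bar w\cdot x_0/\varsigma)}{\varsigma|w|}\ \mathbb E_G|z_w\cdot(x_0+\varsigma G)|\Big].$$

For $|w-w^*|\le1/2$, the first factor is at most $C/\varsigma$ and is $C/\varsigma^2$-Lipschitz in $w$. The second is at most $2|z|$ and is $C|z|$-Lipschitz in $w$. Hence

$$|\mathcal N_w(z)-\mathcal N_{w^*}(z)|\le C\varsigma^{-2}|w-w^*|\,|z|.$$

The second factor is also at least $\sqrt{2/\pi}\,\varsigma|z_w|$. Since $b\varsigma\le1$, this gives $\|z\|_0\ge cb\varsigma|z|$.

By (23) and (26), conditions (24) and (25) therefore hold within Euclidean distance $cb\varsigma^3$ of $w^*$. This neighborhood contains the $\|\cdot\|_0$-ball of radius $cb^2\varsigma^4$. ∎
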